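# Support-based lower bounds for positive semidefinite rank under a change of field

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimum rank of a 0/1-matrix $M$ over a field is the least rank of a matrix over that field with support $M$. By a theorem of Lee and Theis, it is the best lower bound on positive semidefinite rank that the support can give.

We determine exactly how much this number can depend on the field, in characteristic zero. If it equals $q\ge3$ over a number field of degree $D$, then over $\mathbb Q$ it is at most $(q-2)D+2$, and this value is attained. In particular, there are supports of real minimum rank 3 and arbitrarily large rational minimum rank. From $\mathbb C$ to $\mathbb R$, the worst case is $2q-2$.

## 1. Introduction

All fields have characteristic zero, except for residue fields, and ring homomorphisms preserve 1. The *support* $\operatorname{supp}T$ of a matrix $T$ is the 0/1-matrix marking its non-zero entries. The *minimum rank* of a 0/1-matrix $M$ over a field $\Bbbk$ is
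$$\operatorname{mr}_\Bbbk(M):=\min\{\operatorname{rk}T\mid T\text{ has entries in }\Bbbk,\ \operatorname{supp}T=M\}.$$
If $\Bbbk\subseteq\mathbb C$ is closed under conjugation, the *positive semidefinite rank* of a nonnegative matrix $S$ over $\Bbbk$ is the least $q$ for which $S(i,j)=\operatorname{tr}(A_iB_j)$ with positive semidefinite $(q\times q)$-matrices $A_i,B_j$ over $\Bbbk$.

Lee and Theis [LT] proved that the least positive semidefinite rank of a nonnegative matrix with support $M$ is $\operatorname{mr}_\Bbbk(M)$. They also described this number by embeddings of posets into the lattice of subspaces of $\Bbbk^r$. Over $\mathbb C$ it is the nondeterministic rank of de Wolf [dW].

Both ranks are known to depend on the field. Rational and real positive semidefinite rank can differ [FGR]. Real positive semidefinite rank is at most twice the complex one, and Lee, Wei, and de Wolf [LWW] exhibit a gap of $\sqrt2$. For minimum rank, Kopparty and Rao [KR] and Berman et al. [BFHRS] separated $\mathbb Q$ from $\mathbb R$, which refuted a conjecture on sign patterns from [AHKLR]. The paper [BFHRS] also separates $\mathbb R$ from $\mathbb C$. Further examples are in [J, Sh, DG], among them a $9\times9$ sign pattern of real minimum rank 3 and rational minimum rank 4 [J].

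These results on minimum rank come from matroids that are representable over one field and not over another. Such an argument shows that the rank has to go up, but it does not control what happens once a few more dimensions are available. To our knowledge, it was not even known whether $\operatorname{mr}_{\mathbb Q}$ is bounded by a function of $\operatorname{mr}_{\mathbb R}$.

**Question.** By how much can the best support-based lower bound grow when the field is changed?

For fields $K$ and $\Bbbk$, let $D(K,\Bbbk)$ be the least $D$ such that every finitely generated subring of $K$ has a homomorphism into some extension field of $\Bbbk$ of degree at most $D$. If there is no such number, let $D(K,\Bbbk):=\infty$. For example, $D(K,\mathbb Q)=[K:\mathbb Q]$ for a number field $K$, while $D(\mathbb C,\mathbb R)=2$ and $D(\mathbb R,\mathbb Q)=\infty$.

**Theorem 1.1.** *For all fields $K,\Bbbk$ of characteristic zero and all $q\ge3$,*
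$$\sup\{\operatorname{mr}_\Bbbk(M)\mid \operatorname{mr}_K(M)\le q\}=(q-2)\,D(K,\Bbbk)+2 .$$

Thus every $r\ge3$ is the rational minimum rank of a support of real minimum rank 3. It also follows that the factor 2 between real and complex positive semidefinite rank is asymptotically optimal, and that the support alone certifies this (Corollary 4.5).

The upper bound is short and is proved in Section 2. In Section 3 we use the subspace-lattice embeddings of [LT] to reduce the lower bound to a statement about points and lines in the plane over $K$. The difficulty is that an embedding may assign subspaces to points and lines with no regularity at all. In Section 4 we turn such an assignment first into an equivariant one and then into a $p$-adic analytic one. Its derivatives recover the multiplication of $K$.

Two of the techniques are borrowed. The $p$-adic interpolation of iterates goes back to Skolem, Mahler, and Lech; we use the form due to Bell [Be] and Poonen [Po]. Cantat and Xie [CX] combined it with point counts over finite fields to study groups of birational maps. Step 2 in the proof of Lemma 4.4 adapts an argument of Timorin [Ti] for smooth maps that take lines into hyperplanes.

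## 2. Factorizations

Restricting scalars along an extension of degree $D$ multiplies the size of a factorization by $D$. Rescaling rows and columns saves this factor in two of the coordinates.

**Lemma 2.1.** *Let $[L:\Bbbk]=D<\infty$ and $q\ge2$. If $\operatorname{mr}_L(M)\le q$, then $\operatorname{mr}_\Bbbk(M)\le(q-2)D+2$.*

*Proof.* We may assume that $M$ has no zero rows or columns. Let $T(i,j)=y_j(x_i)$ have support $M$, where the $x_i\in L^q$ are vectors and the $y_j$ are linear forms. Choose $v\in L^q$ outside all $\ker y_j$ and all $Lx_i$. Then choose a linear form $f$ with $f(v)=0$ and all $f(x_i)\ne0$. Take a basis in which $f$ is the first coordinate and $v$ is the last basis vector. After rescaling we have $x_{i,1}=y_{j,q}=1$, so that
$$T(i,j)=y_{j,1}+x_{i,q}+\sum_{k=2}^{q-1}x_{i,k}\,y_{j,k}. \tag{1}$$
As $\Bbbk$ is infinite, some $\Bbbk$-linear map $\lambda\colon L\to\Bbbk$ vanishes on no non-zero entry of $T$. Apply $\lambda$ entrywise. The first two terms of (1) give matrices of rank at most 1, and each other term gives one of rank at most $D$. ∎

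This proves "$\le$" in Theorem 1.1. Indeed, let $T$ be a matrix over $K$ of rank at most $q$, and consider the ring generated by its entries and the inverses of its non-zero entries. A homomorphism from this ring into a field preserves the support of $T$ and does not increase its rank.

By the Nullstellensatz, this ring always maps into a number field. So the case $q=2$ of the lemma shows that the property $\operatorname{mr}(M)\le2$ does not depend on the field.

## 3. Subspace-lattice embeddings

We write $(x,z)$ for a point of $K^2$, and $[y,w]$ for the line $z=xy+w$. Vertical lines are not used. A *flag* is a pair $(\pi,\ell)$ consisting of a point and a line through it.

**Definition 3.1.** Let $C$ be a set of flags and $F$ a field. An *$(r,a,b)$-model of $C$ over $F$* assigns an $a$-dimensional subspace $U_\pi\subseteq F^r$ to each point occurring in $C$, and a $b$-dimensional subspace $V_\ell\subseteq F^r$ to each line occurring in $C$, such that
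$$U_\pi\subseteq V_\ell\ \text{ if }(\pi,\ell)\in C,\qquad U_\pi\not\subseteq V_\ell\ \text{ if }\pi\notin\ell .$$
The triple $(r,a,b)$ is *feasible* if every finite set of flags has an $(r,a,b)$-model over $\Bbbk$.

The main work of the paper is the proof of the following.

**Proposition 3.2.** *If $(r,a,b)$ is feasible, then $b-a\ge D(K,\Bbbk)$.*

Here and in Section 4 we need the multidimensional Szemerédi theorem.

**Theorem 3.3** (Furstenberg and Katznelson [FK])**.** *For every finite $C\subseteq\mathbb Z^n$ and $\varepsilon>0$ there is a finite non-empty $J_0\subseteq\mathbb Z^n$ such that every subset of $J_0$ of size at least $\varepsilon|J_0|$ contains a set $u+tC$, with $u\in\mathbb Z^n$ and $t$ a positive integer.*

**Lemma 3.4.** *Suppose that $\operatorname{mr}_K(M)\le q$ always implies $\operatorname{mr}_\Bbbk(M)\le r$. Then there are $d_1,\dots,d_{q-1}\in\{1,\dots,r-1\}$ such that every finite family $\mathcal W$ of non-zero proper subspaces of $K^q$ has a poset embedding $\psi$ into the subspace lattice of $\Bbbk^r$ with $\dim\psi(W)=d_{\dim W}$.*

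*Proof.* Choose finitely many vectors $x_i$ and linear forms $y_j$ such that each $W\in\mathcal W$ is spanned by some of the $x_i$ and cut out by some of the $y_j$. By hypothesis there are vectors $x_i'\in\Bbbk^r$ and forms $y_j'$ with $y'_j(x'_i)=0\iff y_j(x_i)=0$. Let $\psi(W):=\operatorname{span}\{x'_i\mid x_i\in W\}$. This map is monotone and takes neither the value $0$ nor $\Bbbk^r$. If $W\not\subseteq W'$, then some $y_j$ vanishes on $W'$ but not on some $x_i\in W$, so $\psi(W)\not\subseteq\psi(W')$.

We make the dimensions uniform one level at a time. Suppose that every finite family has such an embedding in which $\dim\psi$ is constant on the members of dimension $k'$, for each $k'<k$. Given $\mathcal W$, split $K^q=K^k\oplus K^{q-k}$ so that all $k$-dimensional members are graphs of matrices. These matrices form a finite subset $C$ of a finitely generated free abelian group.

The automorphism $(u,v)\mapsto(u,X_0u+tv)$ takes the graph of $X$ to the graph of $X_0+tX$. By Theorem 3.3 with $\varepsilon=1/r$, there is a finite set $G$ of such automorphisms with the following property: for every $r$-colouring of $\bigcup_{g\in G}g\mathcal W$, some $g\mathcal W$ has all its $k$-dimensional members of one colour. Embed this union by the induction hypothesis, colour it by $\dim\psi$, and use $\psi\circ g$.

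Finally, there are only finitely many sequences $(d_k)$. If each failed for some family, all would fail for the union of these families. ∎

*Proof of Theorem 1.1, assuming Proposition 3.2.* Let $r$ be the supremum, which we may assume finite, and take $d_1,\dots,d_{q-1}$ from Lemma 3.4. For $1\le k\le q-2$, the subspaces strictly between a fixed $(k-1)$-dimensional subspace and a fixed $(k+2)$-dimensional one containing it form a projective plane over $K$. Hence $(r,d_k,d_{k+1})$ is feasible, and
$$r\ \ge\ d_{q-1}+1\ \ge\ d_1+(q-2)D(K,\Bbbk)+1\ \ge\ (q-2)D(K,\Bbbk)+2.\qquad∎$$

## 4. Proof of Proposition 3.2

Call a field $F$ *admissible* if every finite system of polynomial equations with integer coefficients that is solvable in $F$ is solvable in $\Bbbk$. Inequations may be included, by adding variables. The field $\Bbbk$ is admissible, and so are subfields and ultraproducts of admissible fields. A finite set of flags with an $(r,a,b)$-model over an admissible field has one over $\Bbbk$.

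Fix a feasible triple $(r,a,b)$ with $e:=b-a$ as small as possible. Then there is a finite non-empty set $C_0$ of flags such that

$$C_0\text{ has no }(r,a,b-1)\text{-model and no }(r,a+1,b)\text{-model over any admissible field.}\tag{2}$$

Unless other parameters are given, "model" now means an $(r,a,b)$-model over an admissible field. We identify a subspace with its basis in reduced row echelon form. It is *defined over* a subfield if the entries of this matrix lie in that subfield.

**The group of flags.** Write $(x,y,z)$ for the flag with point $(x,z)$ and line $[y,z-xy]$. Identify it with the affine map $(x',z')\mapsto(x+x',\,z+yx'+z')$. The flags then form a group, with
$$(x,y,z)(x',y',z')=(x+x',\ y+y',\ z+z'+yx'),$$
and the action on the plane induces left multiplication on flags. Put $X(x):=(x,0,0)$, $Y(y):=(0,y,0)$, and $Z(z):=(0,0,z)$. The flags $h$ and $hX(x)$ share their line, the flags $h$ and $hY(y)$ share their point, and
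$$(x,y,z)=X(x)Y(y)Z(z)=Y(y)Z(z-xy)X(x),\qquad Z(xy)=Y(y)X(x)Y(-y)X(-x).\tag{3}$$
For $s,t\in\mathbb Q^\times$, the map $(x,z)\mapsto(sx,stz)$ induces the automorphism $\delta_{s,t}(x,y,z):=(sx,ty,stz)$. Let $\delta_m:=\delta_{m,m}$. A *copy* of $C_0$ is a set $h\,\delta_{s,t}(C_0)$. Every copy satisfies (2).

Fix a finite-dimensional $\mathbb Q$-subspace $A\subseteq K$ containing 1 and the coordinates of $C_0$. Let $A^2$ be the $\mathbb Q$-span of the products of two elements of $A$. Choose a basis $\omega_1=1,\omega_2,\dots$ of $A$, and let $L_1:=\sum\mathbb Z\omega_i$ and $L_2:=\sum\mathbb Z\omega_i\omega_j$. We work in the countable groups
$$H:=A\times A\times A^2\ \supseteq\ \Gamma:=L_1\times L_1\times L_2 .$$
Replacing $C_0$ by a copy, we assume $C_0\subseteq\Gamma$. With maximum norms relative to $\mathbb Z$-bases of $L_1$ and $L_2$, let
$$Q_N:=\{(x,y,z)\in\Gamma\mid \|x\|,\|y\|\le N,\ \|z\|\le N^2\}.$$
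The size of $Q_N$ is a polynomial in $N$. Left or right translation by a fixed element of $\Gamma$ changes $Q_N$ in $o(|Q_N|)$ elements.

A subset of $H$ is *full* if, for every integer $m\ge1$, its density in $\delta_m^{-1}Q_N$ tends to 1 as $N\to\infty$. The condition for a multiple $km$ implies the condition for $m$, because $\delta_m^{-1}Q_N$ is a subset of $\delta_{km}^{-1}Q_{kN}$ of density bounded away from zero. It follows that fullness is preserved by left and right translations by elements of $H$. It is also preserved by finite intersections.

A red/blue colouring of the points and lines occurring in $H$ is *coherent* if no copy of $C_0$ in $H$ has all its points of one colour and all its lines of the other. A flag is red if both its point and its line are red, and likewise for blue. Otherwise it is *mixed*.

The proof rests on four lemmas.

**Lemma 4.1.** *There is an $N_0$ such that the following holds for every coherent colouring. If at least half of the flags in $Q_{N_0}$ have a red point, then the set of red flags is full. Otherwise the set of blue flags is full.*

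**Lemma 4.2.** *There are a model $(U,V)$ of $H$ over a finitely generated admissible field $E$, an integer $m\ge2$, and an action of $H\rtimes\langle\delta_m\rangle$ on $E$ by field automorphisms, such that $g(U_\pi)=U_{g\pi}$ and $g(V_\ell)=V_{g\ell}$ for all $g$, $\pi$, $\ell$.*

Call a function on a lattice *analytic* if it is given, in integer coordinates, by a power series over $\mathbb Q_p$ whose coefficients tend to 0.

**Lemma 4.3.** *For the model in Lemma 4.2, there are a prime $p$, an embedding $E\subseteq\mathbb Q_p$, and an integer $\nu\ge1$ such that the entries of $U_{(x,z)}$ and of $V_{[y,w]}$ are analytic on $\nu L_1\times\nu L_2$.*

**Lemma 4.4.** *There is a $\mathbb Q$-linear map $\gamma\colon A^2\to E$ with $\gamma(1)=1$ such that the matrix $(\gamma(\omega_i\omega_j))_{i,j}$ has rank at most $e$.*

We first deduce the proposition.

*Proof of Proposition 3.2.* Apply Lemma 4.4 to every choice of $A$. Take the ultraproduct along an ultrafilter that contains $\{A\mid A\supseteq A'\}$ for each $A'$. This gives an admissible field $F$ and an additive map $\gamma\colon K\to F$ with $\gamma(1)=1$, such that all determinants $\det(\gamma(\xi_i\eta_j))$ of order $e+1$ vanish.

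So the additive functions $\eta\mapsto\gamma(\xi\eta)$, for $\xi\in K$, span an $F$-vector space of some dimension $e'$ with $1\le e'\le e$. The field $K$ acts on this space by $(\xi f)(\eta):=f(\xi\eta)$. We obtain a ring homomorphism $K\to F^{e'\times e'}$.

Let $R\subseteq K$ be a finitely generated subring. It is finitely presented, so admissibility gives a homomorphism $R\to\Bbbk^{e'\times e'}$. Its image generates a commutative $\Bbbk$-algebra. On a minimal non-zero invariant subspace, this algebra acts through a field of degree at most $e'$ over $\Bbbk$. Hence $D(K,\Bbbk)\le e$. ∎

### 4.1. Coherent colourings

*Proof of Lemma 4.1.* **Step 1.** *A subset of $Q_N$ containing no copy of $C_0$ has density $o(1)$, uniformly in the subset.*

Let $J\le\Gamma$ be an abelian subgroup, and let $C\subseteq J$ be finite. Enlarge $C$ so that it contains the identity and another element. Let $S\subseteq Q_N$ have density at least $\varepsilon$, and take $J_0\subseteq J$ from Theorem 3.3 for $C$ and $\varepsilon/2$. The density of $S$ in $hJ_0$, averaged over $h\in Q_N$, is at least $\varepsilon-o(1)$. For large $N$ it is therefore at least $\varepsilon/2$ for a proportion $\varepsilon/4$ of all $h$.

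For each such $h$ we have $\{huc^t\mid c\in C\}\subseteq S$, with $(u,t)$ in a fixed finite set. Consequently, for some bounded $t\ge1$, the set
$$\{h\in Q_N\mid hc^t\in S\text{ for all }c\in C\}$$
has density at least $\varepsilon'$, where $\varepsilon'>0$ does not depend on $N$ or $S$.

Write the elements of $C_0$ as $Y(y_i)Z(w_i)X(x_i)$. Apply the above to $J=X(L_1)$ and the elements $X(x_i)$, and call the resulting exponent $s$. Apply it again, to the resulting set, with $J=Y(L_1)Z(L_2)$ and the elements $Y(y_i)Z(sw_i)$. Only finitely many $s$ can occur. For large $N$ we get $h$ and $t$ with $hY(ty_i)Z(stw_i)X(sx_i)\in S$ for all $i$. These flags form the copy $h\,\delta_{s,t}(C_0)$.

**Step 2.** *Let $\rho_N$ be the proportion of flags in $Q_N$ with a red point. Then $\rho_N(1-\rho_N)\to0$, uniformly over all coherent colourings.*

By Step 1, the mixed flags have density $o(1)$ in $Q_N$. There is a constant $c$ with $Q_N^{-1}Q_N\subseteq Q_{cN}$. The third coordinate of any $g\in Q_{cN}$ is a sum of boundedly many terms
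$$(k+Nk')\,\omega_i\omega_j=\omega_i\cdot k\omega_j+N\omega_i\cdot k'\omega_j,\qquad k,k'\in\mathbb Z,\quad k,k'=O(N).$$
By (3), $g$ is thus a product $g_1g_2\cdots$ of boundedly many factors $X(x)$ and $Y(y)$, with $x,y\in L_1$ of norm $O(N)$.

For $h\in Q_N$, the flags $h,\ hg_1,\ hg_1g_2,\dots,hg$ lie in $Q_{c'N}$ for a constant $c'$, and consecutive ones share a point or a line. If the points of $h$ and $hg$ differ in colour, one of these flags is mixed. For each fixed $g$, this happens for only $o(|Q_N|)$ flags $h$, uniformly in $g$. Summing over $g\in Q_{cN}$ gives $\rho_N(1-\rho_N)|Q_N|^2=o(|Q_N|^2)$.

**Step 3.** Choose $N_0$ such that, for $N\ge N_0$, we have $|Q_N|\ge\frac23|Q_{N+1}|$, and $\rho_N\notin[\frac14,\frac34]$ for every coherent colouring. Then $\rho_N>\frac34$ implies $\rho_{N+1}>\frac12$, and hence $\rho_{N+1}>\frac34$. The same holds with the colours exchanged. So $\rho_N\to1$ if $\rho_{N_0}\ge\frac12$, and $\rho_N\to0$ otherwise.

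By symmetry, assume $\rho_N\to1$. The pullback of the colouring under $\delta_m^{-1}$ is also coherent. Hence the proportion of flags in $\delta_m^{-1}Q_N$ with a red point tends to 0 or to 1. The limit is 1, because $Q_N$ has density bounded away from zero in $\delta_m^{-1}Q_{mN}$. As the mixed flags have density $o(1)$ in $\delta_m^{-1}Q_N$, the set of red flags is full. ∎

### 4.2. An equivariant model

*Proof of Lemma 4.2.* Given a model $(U,V)$ of $H$ over $F$, we use two kinds of colourings.

(i) For a subfield of $F$, colour a point or line red if its subspace is defined over that subfield.

(ii) For a second model over $F'$, where $F$ and $F'$ lie in a common field, colour a point or line red if the two models assign the same matrix to it.

Both are coherent. Suppose that a copy $C$ of $C_0$ has red points and blue lines. For each line $\ell$ of $C$, the sum of the $U_\pi$ with $(\pi,\ell)\in C$ is a proper subspace of $V_\ell$, since otherwise $\ell$ would be red. Replace $V_\ell$ by a hyperplane of $V_\ell$ containing this sum. This gives an $(r,a,b-1)$-model of $C$ over $F$, contrary to (2). If $C$ has blue points and red lines, then the intersection of the $V_\ell$ with $(\pi,\ell)\in C$ strictly contains $U_\pi$, and we get an $(r,a+1,b)$-model in the same way.

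**The space of types.** Introduce one variable for each matrix entry of each point and line of $H$. The *type* of a model is the set of rational polynomials in these variables that vanish on it. Let $\mathcal T$ be the set of types of models of $H$, viewed as a subset of a countable power of $\{0,1\}$.

Ultraproducts show that $\mathcal T$ is closed and, by feasibility, non-empty. The solvable group $\Lambda:=H\rtimes\langle\delta_2\rangle$ acts on $\mathcal T$ by homeomorphisms, through permutations of the variables. Solvable groups are amenable, so $\mathcal T$ carries a $\Lambda$-invariant Borel probability measure $\mu$.

**The measure has an atom.** Let $\tau,\tau'$ be independent with law $\mu$. For a finite $B\subseteq H$, say that they *agree on $B$* if they contain the same polynomials in the variables belonging to $B$. The restriction of a type to $B$ is an ideal in a polynomial ring over $\mathbb Q$ in finitely many variables, so it has only countably many possible values. Hence $\tau$ and $\tau'$ agree on $Q_{N_0}$ with some probability $c>0$.

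Suppose that they do, and take models of these two types. The subfields generated by their entries on $Q_{N_0}$ are isomorphic. Amalgamate the two fields along this isomorphism, and apply Lemma 4.1 to colouring (ii). It shows that the models coincide on a full set of flags. So for each finite $B$, the set of $h$ such that $\tau$ and $\tau'$ agree on $hB$ is full.

By the invariance of $\mu$ and Fatou's lemma,
$$\Pr[\tau,\tau'\text{ agree on }B]=\mathbb E\,\frac{|\{h\in Q_N\mid\tau,\tau'\text{ agree on }hB\}|}{|Q_N|}\ \ge\ c-o(1).$$
Let $N\to\infty$, and then let $B$ exhaust $H$. We obtain $\Pr[\tau=\tau']\ge c$, so $\mu$ has an atom.

The atom has a finite $\Lambda$-orbit. Every element of $H$ has roots of all orders, so $H$ has no proper subgroup of finite index. Therefore the atom is fixed by $H$, and by $\delta_m$ for some $m=2^k\ge2$. Take a model of this type, and let $E$ be the field generated by its entries. Since the type is invariant, the permutations of the entries extend to the required action on $E$.

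**The field is finitely generated.** Call a subfield of $E$ *large* if the set of red flags in its colouring (i) is full. By Lemma 4.1, a subfield is large if and only if $U_\pi$ is defined over it for at least half of the flags $(\pi,\ell)\in Q_{N_0}$. So every large field contains a large field generated by the entries of some of these finitely many $U_\pi$. Finite intersections of large fields are large. Hence there is a smallest large field $E_*$, and it is finitely generated.

The group $H$ permutes the large fields, so it preserves $E_*$. Both subspaces of some flag are defined over $E_*$, and $H$ is transitive on flags. Thus $E_*=E$. ∎

### 4.3. Interpolation

Let $\mathbb Z_p\langle s\rangle$ be the ring of power series over $\mathbb Z_p$ in $s=(s_1,\dots,s_d)$ whose coefficients tend to 0. We use the following case of [Po, Theorem 1].

> If $p\ge3$ and $f\in\mathbb Z_p\langle s\rangle^d$ satisfies $f(s)\equiv s\pmod p$, then there is $\tilde f\in\mathbb Z_p\langle s,j\rangle^d$ such that $\tilde f(\cdot,j)$ is the $j$-th iterate of $f$ for every integer $j\ge0$.

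The identity $\tilde f(\tilde f(s,i),j)=\tilde f(s,i+j)$ extends by continuity to $i,j\in\mathbb Z_p$, so negative iterates are interpolated as well.

*Proof of Lemma 4.3.* Choose a finitely generated ring $R$ with fraction field $E$ that contains the entries of $U_{(0,0)}$ and $V_{[0,0]}$ and a transcendence basis $t_1,\dots,t_d$. After inverting one element, $R$ is étale over $\mathbb Z[t_1,\dots,t_d]$. For a prime $p$, let $\mathcal P$ be the set of local rings $R_{\mathfrak m}\subseteq E$ with $R/\mathfrak m=\mathbb F_p$.

Let $p\to\infty$ through the primes that split completely in the number field $E\cap\overline{\mathbb Q}$. By the Lang–Weil estimates [LW], $|\mathcal P|$ has order $p^d$, and a fixed non-zero element of $R$ lies in $O(p^{d-1})$ of these ideals $\mathfrak m$.

Automorphisms of $E$ permute its subrings. For such an automorphism $g$, put
$$\beta(g):=|\mathcal P\setminus g\mathcal P|\,/\,|\mathcal P|.$$
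Then $\beta(gg')\le\beta(g)+\beta(g')$. We claim that $\beta(g)=O(1/p)$ for fixed $g$. Choose non-zero $f\in R$ and $f'\in gR$ with $gR\subseteq R[1/f]$ and $R\subseteq(gR)[1/f']$, and write $f'=f''/f^i$ with $f''\in R$. If $ff''\notin\mathfrak m$, then $R_{\mathfrak m}$ is the localization of $gR$ at $\mathfrak mR_{\mathfrak m}\cap gR$, so it belongs to $g\mathcal P$. This proves the claim.

Let $T$ range over the finitely many elements $X(\omega_i)$, $Y(\omega_i)$, and $Z(\zeta)$ with $\zeta$ in a basis of $L_2$. The conjugate $\delta_mT\delta_m^{-1}$ equals $T^m$ or $T^{m^2}$. Expanding $j$ in base $m$ or $m^2$ expresses $T^{-j}$ as a word of length $O(\log(j+2))$ in $T^{-1}$ and $\delta_m^{\pm1}$. Therefore
$$\beta(T^{-j})=O\!\left(\frac{\log p}{p}\right)\qquad\text{for }0\le j\le2|\mathcal P|.$$
Fix a large $p$. By averaging, there is an $\mathcal O\in\mathcal P$ such that, for every $T$, more than $|\mathcal P|$ of these exponents $j$ satisfy $T^j\mathcal O\in\mathcal P$. For each $T$, two of these rings coincide. So there is a $\nu\ge1$ with $T^\nu\mathcal O=\mathcal O$ for all $T$.

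Shift the $t_i$ by integers so that they lie in the maximal ideal of $\mathcal O$. The completion of $\mathcal O$ is then $\mathbb Z_p[[t_1,\dots,t_d]]$. On it, $T^\nu$ acts by a substitution $t\mapsto G_T(t)$, where $G_T(0)\equiv0\pmod p$ and the linear part of $G_T$ is invertible modulo $p$. The map $f_T(s):=G_T(ps)/p$ lies in $\mathbb Z_p\langle s\rangle^d$, and modulo $p$ it is an invertible affine map. After replacing $\nu$ by a multiple, $f_T(s)\equiv s\pmod p$ for all $T$.

Choose $s^0\in\mathbb Z_p^d$ with coordinates algebraically independent over $\mathbb Q$. Evaluation at $t=ps^0$ is a homomorphism $\iota\colon\mathcal O\to\mathbb Z_p$. It is injective on $\mathbb Z[t]$, hence injective because $E$ is algebraic over $\mathbb Q(t)$. So it extends to an embedding of $E$ into $\mathbb Q_p$. For $u\in\mathcal O$ and elements $T_1,\dots,T_k$ as above,
$$\iota\bigl(T_1^{\nu j_1}\cdots T_k^{\nu j_k}u\bigr)=u\Bigl(p\cdot\bigl(f_{T_k}^{\,j_k}\circ\dots\circ f_{T_1}^{\,j_1}\bigr)(s^0)\Bigr).$$
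By Poonen's theorem, this is analytic in $(j_1,\dots,j_k)\in\mathbb Z^k$. The lemma follows, since $U_{(x,z)}=X(x)Z(z)\,U_{(0,0)}$ and $V_{[y,w]}=Y(y)Z(w)\,V_{[0,0]}$. ∎

### 4.4. Differentiation

*Proof of Lemma 4.4.* We use the embedding $E\subseteq\mathbb Q_p$ of Lemma 4.3, and extend all subspaces to $\mathbb Q_p$. By equivariance, all $U_\pi$ have the same pivot columns, and so do all $V_\ell$.

Let $u(x,z)$ denote a row of $U_{(x,z)}$. Let $v(y,w)$ denote a member of the basis of $V_{[y,w]}^\perp$ that restricts to the standard basis on the non-pivot columns. These are analytic functions on $\nu L_1\times\nu L_2$ with values in $E^r$. The equation
$$\langle u(x,xy+w),\,v(y,w)\rangle=0\tag{4}$$
holds on the lattice, and hence as an identity of power series. We write $u_x[\xi]$, $u_z[\zeta]$, $v_y[\eta]$ for the derivatives in the directions $\xi,\eta\in A$ and $\zeta\in A^2$.

**Step 1.** *For $(x,z)\in\nu L_1\times\nu L_2$,*
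$$U_{(x,z)}=\bigcap_{y\in\nu L_1}V_{[y,\,z-xy]}.\tag{5}$$

The subgroup $\Gamma_\nu:=\nu L_1\times\nu L_1\times\nu L_2$ acts transitively on its own flags. By equivariance, the dimension of the right-hand side does not depend on $(x,z)$. If it exceeded $a$, we could enlarge every $U_{(x,z)}$ and obtain an $(r,a+1,b)$-model of $\Gamma_\nu$ over $E$. As $\Gamma_\nu$ contains the copy $\delta_\nu C_0$, this contradicts (2).

**Step 2.** *At every point $(0,z_0)$ with $z_0\in\nu L_2$, we have $u_z[\zeta]\in E^r$ for all $\zeta\in A^2$.*

Fix $y_0\in\nu L_1$, and put $\bar u(x):=u(x,xy_0+z_0)$. For each $v$, expand in the coordinates of $y$:
$$v(y_0+y,\ z_0-xy)=\sum_\alpha c_{v,\alpha}(x)\,y^\alpha .$$
Since $xy$ is bilinear, each $c_{v,\alpha}$ is a vector of *polynomials* over $\mathbb Q_p$ in the coordinates of $x$. By (4), $\langle\bar u(x),c_{v,\alpha}(x)\rangle=0$. By (5), the vectors $c_{v,\alpha}(0)$ span $U_{(0,z_0)}^\perp$.

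Select $r-a$ of the $c_{v,\alpha}$ that are independent at $x=0$. They give a square linear system for the non-pivot entries of $\bar u(x)$, which is non-singular at $x=0$. By Cramer's rule,
$$\Delta(x)\,\bar u(x)=P(x)$$
with a polynomial $\Delta$ and a vector of polynomials $P$ over $\mathbb Q_p$, where $\Delta(0)=1$.

Apply an $E$-linear map $\mathbb Q_p\to E$ fixing 1 to the coefficients of $\Delta$ and $P$. The equation remains true on the lattice, because there $x$ has integer coordinates and $\bar u(x)\in E^r$. So it remains true as an identity of power series. Thus the derivative of $\bar u$ at 0 is defined over $E$, that is,
$$u_x[\xi]+u_z[\xi y_0]\in E^r\qquad\text{for all }\xi\in A.$$
Subtracting the case $y_0=0$ gives $u_z[\xi y_0]\in E^r$. The products $\xi y_0$ span $A^2$, which proves the claim.

**Step 3.** The point $(0,0)$ lies on the line $[0,0]$, and the point $(0,\nu)$ does not. So the analytic function $j\mapsto U_{(0,\nu j)}$ is not constant. Hence there are $z_0\in\nu\mathbb Z$ and a row $u$ with $u_z[1]\ne0$ at $(0,z_0)$. From now on, derivatives of $u$ are taken at this point.

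The vector $u_z[1]$ vanishes in the pivot columns, so it does not lie in $U_{(0,z_0)}$. By (5), there are $y_0\in\nu L_1$ and a choice of $v$ such that
$$\gamma(\zeta):=\langle u_z[\zeta],\,v(y_0,z_0)\rangle$$
satisfies $\gamma(1)\ne0$. By Step 2, $\gamma$ maps $A^2$ into $E$.

Put $w=z_0$ in (4). Differentiate with respect to $x$ at 0 in the direction $\xi$, and then with respect to $y$ at $y_0$ in the direction $\eta$. The result is
$$\gamma(\xi\eta)=-\bigl\langle\,u_x[\xi]+u_z[\xi y_0],\ v_y[\eta]\,\bigr\rangle .$$
The first vector on the right lies in $V:=V_{[y_0,z_0]}$, because $u(x,xy_0+z_0)\in V$ for all $x$. The second is orthogonal to $U:=U_{(0,z_0)}$, because $v(y,z_0)\perp U$ for all $y$. Since $U\subseteq V$, the pairing between $V$ and $U^\perp$ has rank $b-a=e$. So $(\gamma(\omega_i\omega_j))$ has rank at most $e$. Dividing $\gamma$ by $\gamma(1)$ completes the proof. ∎

### 4.5. A corollary

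**Corollary 4.5.** *Let $q,r\ge3$.*

*(a) There is a 0/1-matrix $M$ with $\operatorname{mr}_{\mathbb R}(M)=3$ and $\operatorname{mr}_{\mathbb Q}(M)=r$.*

*(b) For a subfield $\Bbbk\subseteq\mathbb C$, the supremum of $\operatorname{mr}_\Bbbk(M)$ over all $M$ with $\operatorname{mr}_{\mathbb C}(M)\le q$ equals $q$ if $\Bbbk\cap\overline{\mathbb Q}$ is algebraically closed, $2q-2$ if it is real closed, and $\infty$ otherwise.*

*(c) There is a nonnegative integer matrix of complex positive semidefinite rank $q$ such that every nonnegative matrix with the same support has real positive semidefinite rank at least $2q-2$.*

*Proof.* (a) Apply Theorem 1.1 with $q=3$, $K=\mathbb Q(2^{1/(r-2)})\subseteq\mathbb R$, and $\Bbbk=\mathbb Q$. The real minimum rank is not below 3, by the last remark in Section 2.

(b) Let $\Bbbk_0:=\Bbbk\cap\overline{\mathbb Q}$. The Nullstellensatz gives $D(\mathbb C,\Bbbk)\le[\overline{\mathbb Q}:\Bbbk_0]$. Conversely, if $\mathbb Q(\theta)$ is Galois over $\mathbb Q$, the ring $\mathbb Z[\theta]$ shows that $D(\mathbb C,\Bbbk)\ge[\Bbbk(\theta):\Bbbk]=[\Bbbk_0(\theta):\Bbbk_0]$. Hence $D(\mathbb C,\Bbbk)=[\overline{\mathbb Q}:\Bbbk_0]$. By the Artin–Schreier theorem, this degree is 1, 2, or $\infty$ in the three cases.

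(c) Theorem 1.1 with $K=\mathbb Q(i)$ and $\Bbbk=\mathbb R$ gives a matrix $T$ over $\mathbb Z[i]$ of rank at most $q$ whose support $M$ has $\operatorname{mr}_{\mathbb R}(M)=2q-2$. By Lemma 2.1, $\operatorname{mr}_{\mathbb C}(M)=q$. Write $T(j,k)=x_j^*y_k$ with $x_j,y_k\in\mathbb C^q$. Then $|T(j,k)|^2=\operatorname{tr}(x_jx_j^*\,y_ky_k^*)$ is a positive semidefinite factorization of size $q$. Both lower bounds follow from the theorem of Lee and Theis. ∎

A sign pattern determines its support. So (a) also gives sign patterns of real minimum rank 3 and arbitrarily large rational minimum rank.

## 5. Outlook

Although the proof uses compactness, extremal supports are easy to write down.

**Example 5.1.** Let $\theta:=2^{1/D}$, and let $B_n$ be the set of numbers $\sum_{i<D}c_i\theta^i$ with integers $|c_i|\le n$. Let $M_n$ have rows $(x,z)\in B_n^2$ and columns $(y,w)\in B_n^2$, with a zero exactly where $z=xy+w$. Then $\operatorname{mr}_{\mathbb R}(M_n)=3$ and $\operatorname{mr}_{\mathbb Q}(M_n)=D+2$ for all large $n$.

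Indeed, the matrix with entries $z-xy-w$ has rank at most 3, and Lemma 2.1 gives $\operatorname{mr}_{\mathbb Q}(M_n)\le D+2$. Conversely, take an extremal support from Theorem 1.1 for $K=\mathbb Q(\theta)$ and $q=3$, and delete zero and repeated rows and columns. Bring it into the form (1), and clear denominators with some $\delta_m$. It then appears as a submatrix of $M_n$ for all large $n$.

Our proof gives no estimate for how large $n$ has to be. How fast can the rational minimum rank of an $N\times N$ support of real minimum rank 3 grow with $N$? Characteristic zero also enters essentially in Section 4, and we do not know whether Theorem 1.1 holds for all infinite fields.
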